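# A Convergence Proof of Two-Split ADMM with a Varying Data Penalty for Regularized Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nien and Fessler [1] identified the split Bregman (SB) method for regularized least squares with the member $\rho=1$ of a family of two-split ADMM algorithms, where $\rho$ is the penalty on the data split. Every fixed $\rho>0$ gives convergence. We ask how freely $\rho$ may change between iterations. Classical guarantees require the changes to be summable. We prove convergence, for every convex regularizer, under a much weaker condition involving only $\rho_k+1/\rho_k$. In particular, the penalty may jump arbitrarily within any compact subinterval of $(5-2\sqrt6,\,5+2\sqrt6)\approx(0.102,\,9.89)$. It may also switch arbitrarily between any number and its reciprocal, although switching between $1$ and $1/30$ can destroy convergence. For continuation schedules $\rho_k=1/(\beta k)$ we find the sharp threshold: the algorithm always converges if $\beta<2$, and it can fail on a scalar $\ell_1$ problem if $\beta>2$. Finally, the largest safe fluctuation of $1/\rho_k$ about a large value $m$ is of order $\sqrt m$, with a constant between $\sqrt2$ and $\pi$.

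## 1. Introduction

Many image reconstruction methods compute

$$\hat x\in\operatorname*{argmin}_x\ \tfrac12\|y-Ax\|^2+\Phi(\Theta x),\tag{1.1}$$

where $A$ models the imaging system, $\Theta$ is an analysis operator such as finite differencing, and $\Phi$ is closed, proper and convex. As in [1], we assume that $A$ and $\Theta$ have no common nonzero null vector. We also assume that there is a *KKT pair* $(\hat x,\hat p)$, that is,

$$\hat p\in\partial\Phi(\Theta\hat x),\qquad A'(A\hat x-y)+\Theta'\hat p=0.\tag{1.2}$$

Such a pair exists whenever $\Phi$ is finite-valued and (1.1) has a solution.

Apply the alternating direction method of multipliers (ADMM) [2, 3] to the splits $u=Ax$ and $v=\Theta x$. With data penalty $\rho_k>0$, a fixed regularizer penalty $\eta>0$, and unscaled multipliers $\lambda,p$, the iterates are

$$\begin{cases}
x_{k+1}=\operatorname*{argmin}_x\ \langle\lambda_k,Ax\rangle+\frac{\rho_k}2\|Ax-u_k\|^2+\langle p_k,\Theta x\rangle+\frac\eta2\|\Theta x-v_k\|^2\\
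u_{k+1}=\operatorname*{argmin}_u\ \frac12\|y-u\|^2-\langle\lambda_k,u\rangle+\frac{\rho_k}2\|Ax_{k+1}-u\|^2\\
v_{k+1}=\operatorname*{argmin}_v\ \Phi(v)-\langle p_k,v\rangle+\frac\eta2\|\Theta x_{k+1}-v\|^2\\
\lambda_{k+1}=\lambda_k+\rho_k(Ax_{k+1}-u_{k+1})\\
p_{k+1}=p_k+\eta(\Theta x_{k+1}-v_{k+1}).
\end{cases}\tag{1.3}$$

Nien and Fessler [1] observed that $\lambda$ is redundant, and that for $\rho_k\equiv1$ this is the SB method [4]. For a quadratic regularizer they showed that another value of $\rho$, depending on the regularizer's curvature, can be faster. The curvature of an edge-preserving regularizer changes during the iteration, so one would like to adjust $\rho$ as the algorithm runs. We call a schedule $\{\rho_k\}$ **safe** if $(x_k,p_k)$ converges to a KKT pair for every problem as above, every $\eta>0$ and every initialization. Which schedules are safe?

The classical guarantees require the penalties to settle down. Kontogiorgis and Meyer [5] treat bounded, eventually monotone penalties, and He, Yang and Wang [6] allow summable relative changes. Adaptive rules such as [7] are safeguarded to meet conditions of this kind. For quadratic programs, [8] allows per-constraint penalties to keep changing if the updates are slow enough.

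When a whole block of the problem is strongly convex, its curvature can pay for a steadily changing common step size or penalty [9, 10]. We borrow this idea. Those results do not cover (1.3), however, since neither block need be strongly convex and the *ratio* of the two penalties varies. Nien and Fessler [11] later used a schedule $\rho_k\approx\pi/(k+1)$ in a linearized algorithm. We know of no convergence theorem for (1.3) that allows either such a schedule or unrestricted switching.

In this paper we show that the relevant quantity is

$$c_k=\rho_k+2+\rho_k^{-1}.$$

Our convergence condition is that, for some $\varepsilon>0$, some *trend* $m_k\ge2$, and all large $k$,

$$\underbrace{m_{k+1}-m_k}_{\text{drift}}+(1+\varepsilon)\underbrace{\frac{(c_k-m_k)^2}{m_k}}_{\text{fluctuation}}\le2-\varepsilon.\tag{1.4}$$

The condition involves none of $A,\Theta,y,\Phi,\eta$. It concerns only the realized sequence, so $\rho_k$ may depend on the iterates. We also show that the drift allowance $2$ is exact and that the fluctuation allowance has the right order.

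Section 2 proves convergence under (1.4). Section 3 derives three families of safe schedules. Section 4 establishes the limits on parameter selection, Section 5 gives a small divergent example, and Section 6 concludes.

## 2. The two-split ADMM algorithm as a dissipative iteration

The $u$- and $v$-updates give $\lambda_{k+1}=u_{k+1}-y$ and $p_{k+1}\in\partial\Phi(v_{k+1})$. The first relation is the redundancy found in [1]. It does not contain $\rho_k$, so it survives any change of penalty. After discarding finitely many iterations, we may assume that these relations and (1.4) hold from $k=0$ on. Then

$$u_{k+1}=\frac{\rho_kAx_{k+1}+u_k}{1+\rho_k}.\tag{2.1}$$

Fix a KKT pair and write

$$\tilde x_k=x_k-\hat x,\qquad\tilde u_k=u_k-A\hat x,\qquad\tilde v_k=v_k-\Theta\hat x,\qquad\tilde p_k=p_k-\hat p.$$

By strict convexity of the data term, $A\hat x$ is the same for all KKT pairs. Define

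$$a_k=A\tilde x_{k+1},\quad q_k=\tilde u_k+\rho_k(a_k-\tilde u_k),\quad z_k=\Theta\tilde x_{k+1},\quad r_k=\tilde p_k+\eta(z_k-\tilde v_k).$$

Subtracting (1.2) from the optimality condition of the $x$-update gives

$$A'q_k+\Theta'r_k=0,\qquad\text{hence}\qquad\langle q_k,a_k\rangle+\langle r_k,z_k\rangle=0.\tag{2.2}$$

We write each inner product as a change of stored energy plus a loss.

**The regularizer split.** Let $t_k=\sqrt\eta\,\tilde v_k+\tilde p_k/\sqrt\eta$. The $p$-update gives $t_{k+1}=\sqrt\eta\,z_k+\tilde p_k/\sqrt\eta$, so $t_{k+1}-t_k=\sqrt\eta\,(z_k-\tilde v_k)$. Expanding the squares yields the usual ADMM identity

$$2\langle r_k,z_k\rangle=\|t_{k+1}\|^2-\|t_k\|^2+\|t_{k+1}-t_k\|^2+2\langle\tilde p_k,\tilde v_k\rangle.\tag{2.3}$$

Here $\langle\tilde p_k,\tilde v_k\rangle\ge0$ by monotonicity of $\partial\Phi$.

**The data split.** Let $\Delta_k=u_{k+1}-u_k$. By (2.1),

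$$a_k=\tilde u_k+(1+\rho_k^{-1})\Delta_k,\qquad q_k=\tilde u_k+(1+\rho_k)\Delta_k.\tag{2.4}$$

Both the sum and the product of the two coefficients equal $c_k$. Therefore

$$\langle q_k,a_k\rangle=\|\tilde u_k\|^2+c_k\|\tilde u_{k+1}\|^2-c_k\langle\tilde u_k,\tilde u_{k+1}\rangle.$$

Completing the square gives

$$2\langle q_k,a_k\rangle=(m_{k+1}-2)\|\tilde u_{k+1}\|^2-(m_k-2)\|\tilde u_k\|^2+m_k\Big\|\tilde u_k-\frac{c_k}{m_k}\tilde u_{k+1}\Big\|^2+\Lambda_k\|\tilde u_{k+1}\|^2,\tag{2.5}$$

where, by (1.4),

$$\Lambda_k:=2-(m_{k+1}-m_k)-\frac{(c_k-m_k)^2}{m_k}\ \ge\ \varepsilon\Big(1+\frac{(c_k-m_k)^2}{m_k}\Big).$$

**The energy.** Put $E_k=\|t_k\|^2+(m_k-2)\|\tilde u_k\|^2\ge0$. Combining (2.2), (2.3) and (2.5),

$$E_k-E_{k+1}=\|t_{k+1}-t_k\|^2+2\langle\tilde p_k,\tilde v_k\rangle+m_k\Big\|\tilde u_k-\frac{c_k}{m_k}\tilde u_{k+1}\Big\|^2+\Lambda_k\|\tilde u_{k+1}\|^2.\tag{2.6}$$

Thus $E_k$ is nonincreasing for every choice of KKT pair. Moreover,

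$$m_k\|\Delta_k\|^2\le2m_k\Big\|\tilde u_k-\frac{c_k}{m_k}\tilde u_{k+1}\Big\|^2+2\,\frac{(c_k-m_k)^2}{m_k}\|\tilde u_{k+1}\|^2.$$

Summing (2.6) therefore gives

$$\sum_k\Big(\|t_{k+1}-t_k\|^2+\|\tilde u_{k+1}\|^2+m_k\|\Delta_k\|^2\Big)<\infty.\tag{2.7}$$

**A KKT cluster point.** From $\Lambda_k\ge0$ and $m_k\ge2$ we obtain

$$m_k\le m_0+2k,\qquad m_{k+1}\le2m_k,\qquad c_k\le2m_k.\tag{2.8}$$

The last inequality follows from $(c_k-m_k)^2/m_k\le2+m_k-m_{k+1}\le m_k$.

By (2.4), $a_k=\tilde u_{k+1}+\Delta_k/\rho_k$ and $q_k=\tilde u_{k+1}+\rho_k\Delta_k$. Since $\rho_k^{\pm1}\le2m_k$, (2.7) implies

$$\sum_k\frac1{m_k}\Big(\|a_k\|^2+\|q_k\|^2+m_{k+1}\|\tilde u_{k+1}\|^2\Big)<\infty.$$

But $\sum_k1/m_k=\infty$ by (2.8). So the expression in parentheses tends to zero along a subsequence.

The pairs $(v_k,p_k)$ are bounded, because $\eta\|\tilde v_k\|^2+\|\tilde p_k\|^2/\eta\le\|t_k\|^2\le E_0$. Refine the subsequence so that $(v_k,p_k)\to(\bar v,\bar p)$. Then $\bar p\in\partial\Phi(\bar v)$.

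Along this subsequence $Ax_{k+1}\to A\hat x$, and $\Theta x_{k+1}\to\bar v$ because $z_k-\tilde v_k\to0$. The rank assumption gives $x_{k+1}\to\bar x$, with $A\bar x=A\hat x$ and $\Theta\bar x=\bar v$. Passing to the limit in (2.2) gives $\Theta'(\bar p-\hat p)=0$. Hence $(\bar x,\bar p)$ is a KKT pair.

Now define the errors relative to this pair. Then $E_{k+1}\to0$ along the subsequence, so $E_k\to0$ by monotonicity. Together with (2.7), this shows that $u_k\to A\bar x$, $p_k\to\bar p$, and that both $v_k$ and $\Theta x_k$ tend to $\Theta\bar x$.

**The image.** Let $P$ be the orthogonal projector onto $A(\ker\Theta)$. Equation (2.2) gives $Pq_k=0$, and (2.4) then gives

$$P\tilde u_{k+1}=\frac{\rho_k}{1+\rho_k}P\tilde u_k,\qquad Pa_k=(1-\rho_k^{-1})P\tilde u_k.$$

If $\inf_k\rho_k>0$, then $Pa_k\to0$ at once. If $\sup_k\rho_k<\infty$, then $P\tilde u_k$ decays geometrically while $\rho_k^{-1}=O(k)$ by (2.8), so again $Pa_k\to0$. The map $x\mapsto(PAx,\Theta x)$ is injective. In either case, therefore, $x_k\to\bar x$.

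**Inexact updates.** Suppose that $\{\rho_k\}$ lies in a compact subinterval of $(0,\infty)$, and that $x_{k+1}$ is computed with error $\delta_k$, where $\sum_k\|\delta_k\|<\infty$. The trend is bounded, since $\Lambda_k\ge0$ implies $m_{k+1}\le2+2c_k$.

Let $G_k$ be the right side of (2.6) for the exact step from the current state. The error changes $t_{k+1}$ by $\sqrt\eta\,\Theta\delta_k$ and $u_{k+1}$ by $\frac{\rho_k}{1+\rho_k}A\delta_k$. Thus, for a constant $C$,

$$\sqrt{E_{k+1}}\le\sqrt{E_k-G_k}+C\|\delta_k\|.$$

It follows that $E_k$ converges for every KKT pair and that $\sum_kG_k<\infty$. Since $m_k$ is bounded, the exact-step quantities $a_k$, $q_k$ and $z_k-\tilde v_k$ tend to zero along the whole sequence. The cluster-point argument then applies as before, and both $Ax_k$ and $\Theta x_k$ converge.

We have proved the following.

**Theorem 2.1.** *Assume (1.4). Then there is a KKT pair $(\bar x,\bar p)$ with $(u_k,v_k,p_k)\to(A\bar x,\Theta\bar x,\bar p)$. If $\{\rho_k\}$ is bounded above or bounded away from zero, then also $x_k\to\bar x$, so the schedule is safe. If it is both, the conclusions remain true for inexact $x$-updates with summable errors.*

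## 3. Convergence analysis of penalty schedules

Three choices of the trend make (1.4) explicit.

### 3.1. Case I: arbitrary switching

Take $m_k\equiv m$. Then (1.4) holds whenever the $c_k$ stay in a compact subinterval of

$$(m-\sqrt{2m},\ m+\sqrt{2m}).$$

At $m=8$ this interval is $(4,12)$. For $m$ slightly below $8$, it contains any prescribed interval $[4,\bar c]$ with $\bar c<12$. We always have $c_k\ge4$, and $c_k<12$ means $\rho_k+\rho_k^{-1}<10$. For large $m$, note also that $c_k$ differs from $\max\{\rho_k,\rho_k^{-1}\}$ by at most $3$.

**Corollary 3.1.**

1. *Every schedule with values in a compact subinterval of $(5-2\sqrt6,\,5+2\sqrt6)$ is safe.*
2. *If $K<\sqrt2$ and $m$ is large enough, every schedule with $|\rho_k^{-1}-m|\le K\sqrt m$ is safe. The same holds with $\rho_k$ in place of $\rho_k^{-1}$.*

Thus *any* rule for adapting the data penalty becomes convergent when its output is clipped to $[1/9.8,\,9.8]$. The adaptation never has to slow down.

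### 3.2. Case II: continuation

Take $m_k=c_k$. Then (1.4) reduces to

$$\limsup_k\,(c_{k+1}-c_k)<2.$$

Decreases of $c_k$ are unrestricted. The condition includes every schedule with summable relative changes, since such a schedule has a positive limit. For nonincreasing $\rho_k$ we have $c_{k+1}-c_k\le\rho_{k+1}^{-1}-\rho_k^{-1}$, and symmetrically for nondecreasing $\rho_k$.

**Corollary 3.2.** *An eventually nonincreasing schedule is safe if $\limsup_k(\rho_{k+1}^{-1}-\rho_k^{-1})<2$. An eventually nondecreasing schedule is safe if $\limsup_k(\rho_{k+1}-\rho_k)<2$.*

For example, $\rho_k=\pi/(k+1)$ is safe in (1.3). We make no claim about the linearized algorithm of [11].

### 3.3. Case III: reciprocal penalties

The penalties $\rho$ and $1/\rho$ have the same value of $c$. Taking the trend equal to this value gives the following.

**Corollary 3.3.** *For every $\rho>0$, every schedule with values in $\{\rho,1/\rho\}$ is safe.*

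## 4. Limits on parameter selection: the scalar $\ell_1$ case

Let $A=\Theta=1$ and $\Phi=|\cdot|$. As before, $\lambda_k=u_k-y$ and $p_k\in\partial\Phi(v_k)$, so the state is the pair $(w_k,u_k)$ with $w_k=v_k+p_k/\eta$. Define

$$M(\rho,\eta)=\frac1{(\rho+\eta)(1+\rho)}\begin{bmatrix}\eta(1+\rho)&\rho^2-1\\\rho\eta&\rho^2+\eta\end{bmatrix},\qquad\det M=\frac1{(1+\rho)(1+\rho/\eta)}.$$

For $y=2$, the KKT pair is $(1,1)$. While $p_k$ stays equal to $1$, we have $v_k=x_k$, and $(\xi_k,\mu_k)=(\tilde v_k,\tilde u_k)$ satisfies

$$\eta(\xi_k-\xi_{k+1})=\mu_k+\rho_k(\xi_{k+1}-\mu_k),\qquad\mu_{k+1}=\mu_k+\frac{\rho_k}{1+\rho_k}(\xi_{k+1}-\mu_k).\tag{4.1}$$

The transition matrix of (4.1) is $M(\rho_k,\eta)$. For $y=0$, the KKT pair is $(0,0)$. While $|p_k|<1$, we have $v_k=0$, and substitution shows that $(-p_k,u_k)$ has transition matrix $M(1/\rho_k,1/\eta)$.

Suppose that (4.1) has a solution with $\xi_k$ unbounded, and let $y=2$. The update $p_{k+1}$ is $p_k+\eta x_{k+1}$ clipped to $[-1,1]$. So if $x_k\to1$, then $p_k=1$ from some time $j$ on, and the errors follow (4.1) with $\xi_k\to0$. The matrices $M$ are invertible, so this confines the state at time $j$ to a fixed line.

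One iteration is a piecewise affine map of $(w,u)$ with three pieces. Their linear parts are similar to $M(\rho_k,\eta)$ or $M(1/\rho_k,1/\eta)$, so preimages of null sets are null. Taking the union over $j$ proves the first statement below. The second follows in the same way, because $p_k\to0$ forces $|p_k|<1$ eventually.

**Lemma 4.1.** *Suppose that (4.1) has a solution with $\xi_k$ unbounded. Then, for $y=2$ and almost every initial state, $x_k$ does not converge to $\hat x$. For $y=0$ and the penalties $(1/\rho_k,1/\eta)$, the multiplier $p_k$ does not converge to $\hat p$ for almost every initial state. In particular, both $\{\rho_k\}$ and $\{1/\rho_k\}$ are unsafe.*

By (4.1), $\mu_k$ is a convex combination of $\mu_0,\xi_1,\dots,\xi_k$. Hence every unbounded solution has $\xi_k$ unbounded.

### 4.1. The drift allowance is exact

Let $\{\rho_k\}$ be nonincreasing. Consider a bounded solution of (4.1), say $|\xi_k|,|\mu_k|\le B$. For $j\ge k$, the second equation gives $|\mu_j-\mu_k|\le2B\rho_k(j-k)$. Summing the first equation over $k\le j<k+L$ therefore gives

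$$L|\mu_k|\le2\eta B+2B\rho_kL^2.$$

With $L=\lceil\rho_k^{-1/2}\rceil$ we obtain $\mu_k=O(\sqrt{\rho_k})$.

If every solution is bounded, the fundamental matrix of (4.1) thus has determinant $O(\sqrt{\rho_k})$. On the other hand, this determinant is

$$\prod_{j<k}\det M(\rho_j,\eta)\ge\exp\Big(-(1+\eta^{-1})\sum_{j<k}\rho_j\Big).$$

Boundedness of all solutions therefore requires

$$\log(1/\rho_k)\le2(1+\eta^{-1})\sum_{j<k}\rho_j+O(1).\tag{4.2}$$

If $\sum_j\rho_j<\infty$, then (4.2) fails for every $\eta$. Otherwise it fails for large $\eta$ whenever the limit superior in (4.3) below exceeds $2$. Finitely many initial steps do not affect the argument, since $M$ is invertible.

Finally, if $\rho_{k+1}^{-1}-\rho_k^{-1}\to\beta\in(0,\infty)$, then $\rho_k\sim1/(\beta k)$, and the ratio in (4.3) tends to $\beta$. Lemma 4.1 and Corollary 3.2 now give the following.

**Theorem 4.2.** *An eventually nonincreasing schedule is unsafe if*

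$$\limsup_k\frac{\log(1/\rho_k)}{\sum_{j<k}\rho_j}>2.\tag{4.3}$$

*Moreover, suppose that $\rho_{k+1}^{-1}-\rho_k^{-1}\to\beta$ or $\rho_{k+1}-\rho_k\to\beta$, with $0<\beta<\infty$. Then the schedule is safe if $\beta<2$ and unsafe if $\beta>2$.*

In particular, the familiar condition $\sum_k\rho_k=\infty$ is not sufficient. With $\rho_k=1/(k+1)$ the image always converges, whereas with $\rho_k=1/(3k+3)$ it need not.

### 4.2. The fluctuation allowance has the right order

We now use parametric resonance, the classical mechanism by which a swing is pumped. Fix $K>\pi$, let $\rho_\pm^{-1}=m\pm K\sqrt m$, and let $m\to\infty$. All estimates are uniform for $\eta\in[\frac12,2]$.

The traceless part of $(\rho+\eta)(1+\rho)M$ is

$$\begin{bmatrix}\rho(\eta-\rho)/2&\rho^2-1\\\rho\eta&-\rho(\eta-\rho)/2\end{bmatrix},$$

and its determinant is $\rho\eta(1+O(\rho))$. For small $\rho$ we can therefore write

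$$M=\sqrt{\det M}\,(\cos\omega\,I+\sin\omega\,J),\qquad J=\begin{bmatrix}h&-(1+h^2)/g\\g&-h\end{bmatrix},\qquad J^2=-I,$$

where

$$\omega=\sqrt{\rho/\eta}\,(1+O(\rho)),\qquad g=\sqrt{\rho\eta}\,(1+O(\rho)).$$

Use subscripts $\pm$ for the values at $\rho_\pm$. Then $\log(g_-/g_+)=K/\sqrt m+O(1/m)$, and

$$-\operatorname{tr}(J_+J_-)=\frac{g_+}{g_-}+\frac{g_-}{g_+}+\frac{(h_+g_--h_-g_+)^2}{g_+g_-}\ge2+\frac{K^2+o(1)}m.\tag{4.4}$$

Let $L=\lceil\frac\pi2\sqrt m\,\rceil$, so that $L(\omega_++\omega_-)=\pi\eta^{-1/2}(1+o(1))$. By the intermediate value theorem we can choose $\eta$ with $L(\omega_++\omega_-)=\pi$. For this choice, $\eta\to1$ and $\varphi:=L\omega_+\to\pi/2$.

Alternate $L$ steps at $\rho_-$ with $L$ steps at $\rho_+$. The period matrix $W=M_+^LM_-^L$ satisfies

$$d:=\sqrt{\det W}=\exp\Big(-\frac{\pi+o(1)}{\sqrt m}\Big).$$

By (4.4),

$$-\frac{\operatorname{tr}W}d=2\cos^2\varphi-\sin^2\varphi\,\operatorname{tr}(J_+J_-)\ge2+\frac{K^2+o(1)}m.$$

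The matrix $W/d$ has determinant $1$. It therefore has an eigenvalue $-e^\gamma$ with $\gamma\ge(K+o(1))/\sqrt m$. The spectral radius of $W$ is then at least $\exp\big((K-\pi+o(1))/\sqrt m\big)$, which exceeds $1$ for large $m$. Lemma 4.1 and Corollary 3.1 give the following.

**Theorem 4.3.** *Fix $K>0$ and let $m$ be sufficiently large. If $K<\sqrt2$, all schedules with $|\rho_k^{-1}-m|\le K\sqrt m$ are safe. If $K>\pi$, a periodic two-valued schedule in this window is unsafe. Both statements also hold with $\rho_k$ in place of $\rho_k^{-1}$.*

Far from $\rho=1$, relative changes of only $O(m^{-1/2})$ can therefore prevent convergence.

## 5. A numerical example

Take $\eta=1$, and alternate one SB step ($\rho=1$) with eleven steps at $\rho=1/30$. The transition matrices are

$$M_1=\frac14\begin{bmatrix}2&0\\1&2\end{bmatrix},\qquad M_2=\frac1{961}\begin{bmatrix}930&-899\\30&901\end{bmatrix}.$$

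By the Cayley–Hamilton theorem, the traces $\tau_j=\operatorname{tr}(M_1M_2^j)$ satisfy

$$\tau_0=1,\qquad\tau_1=\frac{2763}{3844},\qquad\tau_{j+1}=\frac{1831\tau_j-900\tau_{j-1}}{961}.$$

To four decimals:

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\tau_j$ | 0.4330 | 0.1518 | −0.1163 | −0.3637 | −0.5841 | −0.7722 | −0.9243 | −1.0379 | −1.1119 | −1.1464 |

The period matrix has determinant $\frac14(30/31)^{22}\approx0.1215$. Its characteristic polynomial at $-1$ is about $1-1.1464+0.1215<0$, so it has an eigenvalue below $-1$, approximately $-1.028$. By Lemma 4.1, the schedule is unsafe. In contrast, every schedule with values in $\{30,1/30\}$ is safe by Corollary 3.3.

The instability also occurs for the quadratic regularizer $\Phi(v)=\frac\alpha2v^2$ analyzed in [1]. Its transition matrix on $(\tilde v,\tilde u)$ is continuous in $\alpha$ and equals $M$ at $\alpha=0$. For small $\alpha>0$, this schedule therefore makes $x_k$ unbounded for almost every initial state.

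## 6. Conclusions

The redundancy of the data multiplier lets the data penalty of the two-split ADMM algorithm vary far more than general ADMM theory permits. One energy identity covers arbitrary switching near the SB value $\rho=1$, switching between reciprocals, and continuation up to the sharp slope $2$, for every convex regularizer.

Three questions remain open. The supremum of those $R$ for which all schedules in $[1/R,R]$ are safe lies between $5+2\sqrt6$ and $30$, but we have not determined it. The fluctuation constant lies between $\sqrt2$ and $\pi$. The boundary case $\beta=2$ of Theorem 4.2 is undecided.
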